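# A Short Proof of Convergence for Asynchronous Aggregation on Learnable Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Licudi et al. (2026) state an $\mathcal O(1/\sqrt T)$ stationarity guarantee for AsyncManifold, an asynchronous federated algorithm which aggregates along learned curves. We give a short, self-contained proof by treating a client's whole run as one gradient step with a second-order error. The proof needs no client descent recursion, variance assumption or step-size threshold, and its leading constant is attained. The theorem is false if read literally: one hypothesis has the wrong sign, the delay correction needs a size bound, and the staleness weight can bias the update. We give a counterexample for each point. Under the conventions that the original proof itself uses, we recover the claimed rate in full Riemannian generality. For weights that do bias the update, our bound has one explicit extra term.

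## 1 INTRODUCTION

Federated Learning (FL) minimises an average $\mathcal L$ of client losses $\mathcal L_i$ without pooling the clients' data. In its asynchronous form, the server applies each update on arrival, although that update was computed from an older model. The AsyncManifold framework of Licudi et al. (2026) has each client learn a low-loss curve. The server corrects this curve for staleness and then steps along it.

The original convergence proof has two nested levels. It bounds the curve-averaged loss from below by a Taylor expansion, and from above by a stochastic descent recursion telescoped over the local steps. It compares the two bounds and feeds the result into a second recursion at the server. Sums of local gradient norms are then absorbed by restricting the step size. Our starting point is that the final bound already pays for the square of the distance a client can travel. Freezing the client's gradient at its starting point costs an error of that same order, so the inner level can be removed.

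**Related Work** We know of no other proof of this theorem. From Licudi et al. we keep the curvature-corrected Taylor estimate, which we reprove, and its use at the server. Their two-level argument resembles that of Xie et al. (2019). Summing a one-step descent inequality is standard (Ghadimi and Lan, 2013). Riemannian SGD was analysed by Bonnabel (2013), and with biased updates by Durmus et al. (2020).

Comparing local gradients with the gradient at the starting point is the familiar client-drift estimate of Euclidean FL (see, e.g., Nguyen et al., 2022). The closest Riemannian use of this idea is by Huang et al. (2026), whose algorithm transports local gradients to a common tangent space and sums them. Here that sum appears only in the analysis. Bias caused by step sizes that depend on the current gradient is also known (Li and Orabona, 2019; Chen et al., 2020; Koloskova et al., 2023), and our main counterexample adapts that mechanism. No result from these papers is needed in our proofs.

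**Our Contributions** We prove one explicit inequality, valid for every step size, which gives the claimed rate. We also show that the changes to the printed statement described in Section 3.1 cannot simply be omitted.

## 2 BACKGROUND

### 2.1 Riemannian Optimisation Preliminaries

We write $d$ for Riemannian distance and $P_{X\to Y}$ for parallel transport along a minimising geodesic. Parallel transport along any path is a linear isometry. Losses and embeddings are smooth, and the geodesics used by the algorithm are assumed to exist.

**Definition 1 (Smoothness).** A function $f$ is *$L$-smooth* if $\|\operatorname{grad}f(Y)-P_{X\to Y}\operatorname{grad}f(X)\|\le L\,d(X,Y)$ for all $X,Y$.

Such a function has $\|\operatorname{Hess}f\|\le L$. Along any path of length $\ell$, its gradient therefore changes by at most $L\ell$, when tangent spaces are identified by transport along that path.

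### 2.2 The Original Guarantee

For global models $\Theta^0,\Theta^1,\dots$, with $\Theta^0$ fixed, put

$$\Gamma_T:=\frac1T\sum_{\tau=0}^{T-1}\mathbb E\|\operatorname{grad}\mathcal L(\Theta^\tau)\|^2,\qquad \Delta_T:=\mathcal L(\Theta^0)-\mathbb E\mathcal L(\Theta^T).$$

Throughout, "the source" means the arXiv preprint of Licudi et al. Its Theorem 1 asserts that, for a local learning rate $\eta_l$ of order $1/\max\{2C_1,\sqrt T\}$,

$$\Gamma_T\le \mathcal O\!\left(\frac{\lambda\,\Delta_T}{Q\eta_g\sqrt T}\right)+\mathcal O\!\left(\frac{\lambda\,(C_2+2C_3)}{\sqrt T}\right).\tag{1}$$

Here $\lambda=\lambda_{\min}$, the constant $C_2$ is a positive multiple of $L_\Theta L_\iota^2K^2G^2$, and $C_3=KL_\Phi\sigma_1^2$. The value of $C_1$ will not matter. The other symbols are defined in Section 3 and Appendix A. The source's sum also includes $\tau=T$, which adds at most $G^2/T$.

The $\mathcal O$ in (1) suppresses problem constants, so we read it as $T\to\infty$ with those constants fixed. Proposition 2(d) shows that it cannot hold with absolute constants.

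## 3 THE ASYNCMANIFOLD FRAMEWORK

We describe one round $\tau$, without stochastic weight averaging. Let $Y=\Theta^\tau\in\mathcal M_\Theta$ be the current model. Let $X=\Theta^t$, with $t\le\tau$, be the model from which the reporting client $i$ started.

**Training Step (Client)** The client optimises over a Riemannian manifold of parameters $\phi$. Each parameter specifies a map $\iota_\phi:\mathcal M\to\mathcal M_\Theta$ whose image contains $X$. For a distinguished point $\omega\in\mathcal M$, let $\gamma_\phi:[0,1]\to\mathcal M_\Theta$ be the *embedded geodesic* from $X$ to $\iota_\phi(\omega)$. This is the image of a constant-speed geodesic of the pullback metric. The client's cost, with proximal coefficient $\mu\ge0$, is

$$J_i(\phi):=\int_0^1\Big[\mathcal L_i(\gamma_\phi(s))+\frac\mu2\,d(\gamma_\phi(s),X)^2\Big]ds .$$

Training starts from the parameter $\phi_0$ for which $\iota_{\phi_0}\equiv X$. As in the source's proof, the client takes $K$ stochastic gradient steps on this cost:

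$$\phi_{k+1}=\exp_{\phi_k}(-\eta_lg_k),\qquad 0\le k<K.$$

We write $u:=\gamma_{\phi_K}'(0)$ for the learned tangent and $h:=K\eta_l$ for the total local step size.

**Correction Step (Server)** A rule $\pi$ converts the learned curve into an embedded geodesic $\tilde\gamma$ starting at $Y$. We write $\tilde u:=\tilde\gamma'(0)$.

**Aggregation Step (Server)** The next model is $\Theta^{\tau+1}=\tilde\gamma(\eta_g\Sigma)$, where $\eta_g$ is the global learning rate and $\Sigma$ is a weight. The source uses the staleness weight

$$\Sigma=1-\alpha+\alpha\,\frac{d(Y,\tilde\gamma(1))}{d(X,Y)},\qquad\alpha\in[0,1],\tag{2}$$

which we set to $1$ when $X=Y$. We allow any random weight with $0<\beta\le\Sigma\le B$, so client weights and rescalings of $\eta_g$ may be included in $\Sigma$.

For (2), one can take $B=1/\eta_g$ whenever the server does not pass the end of the curve, and $\beta=1-\alpha$ whenever $\alpha<1$. The source's proof works with the lower bound $\beta=1+\alpha(S^{-1}-1)$.

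### 3.1 Convergence Analysis

Appendix A lists the source's assumptions in the form in which its proof uses them. Two points of comparison affect whether the theorem is true.

First, the correction must preserve *descent*, whereas the printed Assumption 7 has the opposite inequality. It must also satisfy $\|\tilde u\|\le\rho\|u\|$ for some $\rho$. The source's server estimate uses the descent sign and $\rho=1$.

Second, the source moves $\Sigma$ outside expectations, although (2) depends on the update. We measure the error in doing so by

$$\varepsilon:=\frac1h\max_{\tau<T}\mathbb E\|\operatorname{Cov}(\Sigma,u\mid X)\|,\qquad \operatorname{Cov}(\Sigma,u\mid X):=\mathbb E\big[(\Sigma-\mathbb E[\Sigma\mid X])\,u\mid X\big].$$

We have $\varepsilon=0$ whenever the weight and the update are uncorrelated given $X$. This covers (2) with $\alpha=0$. It also covers every $\alpha$ when clients use exact gradients of the global cost. In general, $\varepsilon\le(B-\beta)L_\iota G$.

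Finally, let $v^2:=\max_k\mathbb E[\|g_k\|^2\mid X]$, and let $V\le G^2$ be the average of $\mathbb Ev^2$ over the $T$ rounds.

**Theorem 1 (Convergence of AsyncManifold).** *Suppose that Assumptions 1–3 and 5–8 hold and that $0<\beta\le\Sigma\le B$. Then, for all $\eta_l>0$ and $K,T\ge1$,*

$$\Gamma_T\le\frac1{\lambda\beta}\left[\frac{2\Delta_T}{Q\eta_ghT}+Bh\,(D_1V+D_2G^2)+2G\varepsilon\right],\tag{3}$$

*where $\Lambda:=L_\Theta+GC$ and*

$$D_1:=3L_\Phi+\Lambda L_\iota^2\Big(1+\frac{\eta_gB\rho^2}{Q}\Big),\qquad D_2:=2SL_\Theta L_\iota(L_\iota+\lambda).$$

*In particular, if $\varepsilon=0$, $\eta_l=c/\max\{2C_1,\sqrt T\}$ with $c>0$, and $T\ge4C_1^2$, then*

$$\Gamma_T\le\frac{2}{c\beta K}\cdot\frac{\Delta_T}{\lambda Q\eta_g\sqrt T}+\frac{cB(D_1+D_2)}{\beta K}\cdot\frac{K^2G^2}{\lambda\sqrt T}.\tag{4}$$

*Proof.* The proof is given in Appendix A. ∎

Since $C_2$ is a positive multiple of $K^2G^2$, inequality (4) is the claimed bound (1), with $\lambda$ moved to the denominator. The variance bound, Assumption 4, is not needed. When it does hold, the remark ending Appendix A recovers the source's separate noise and staleness terms.

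## 4 COUNTEREXAMPLE ANALYSIS

The printed theorem already fails for straight segments on the real line.

**Proposition 2 (Failure of the Literal Statement).** *Let $\eta_l=c/\sqrt T$. In each of cases (a)–(c), there is an instance with bounded loss, satisfying Assumptions 1–6 and 8, for which $\liminf_{T}\Gamma_T>0$.*

*(a) The weight is (2), with any prescribed $\alpha\in(0,1)$, and $\tilde u=u$. Thus Assumption 7 holds with either sign.*

*(b) We have $\alpha=0$ and $\|\tilde u\|\le\|u\|$, and Assumption 7 holds with the source's printed sign.*

*(c) We have $\alpha=0$, and Assumption 7 holds with the descent sign but without the size bound.*

*Moreover:*

*(d) For every $\lambda>0$, there is an instance with $\Gamma_T=1$ and $C_2=C_3=D_1=D_2=\varepsilon=0$ for which (3) is an equality.*

*Proof.* The constructions are given in Appendix B. ∎

For a bounded loss, the right side of (1) tends to zero. Hence (a)–(c) contradict it, whatever constants it hides. Part (a) also shows that the term in $\varepsilon$ cannot be deleted from (3). Part (d) shows that the coefficient of $\Delta_T$ in (3), including its factor $1/\lambda$, is exact.

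## 5 CONCLUSION AND FUTURE WORK

To first order, an AsyncManifold client takes a single preconditioned gradient step, and convergence follows from one telescoping sum. With noisy gradients, the distance-based staleness weight can destroy convergence. Our example does not treat the endpoint $\alpha=1$.

It would be useful to weaken the curvature assumption, which we share with the source. Shrinking a bent curve increases its curvature without bound, so the assumption excludes the unrestricted family of quadratic Bézier curves in dimension two or more.

## References

S. Bonnabel. Stochastic gradient descent on Riemannian manifolds. *IEEE Transactions on Automatic Control*, 58(9), 2013.

X. Chen, Z. S. Wu and M. Hong. Understanding gradient clipping in private SGD: a geometric perspective. arXiv:2006.15429, 2020.

A. Durmus, P. Jiménez, É. Moulines, S. Said and H.-T. Wai. Convergence analysis of Riemannian stochastic approximation schemes. arXiv:2005.13284, 2020.

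S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4), 2013.

Z. Huang, W. Huang, P. Jawanpuria and B. Mishra. Riemannian federated learning via averaging gradient streams. *ICLR*, 2026. arXiv:2409.07223.

A. Koloskova, H. Hendrikx and S. U. Stich. Revisiting gradient clipping: stochastic bias and tight convergence guarantees. arXiv:2305.01588, 2023.

X. Li and F. Orabona. On the convergence of stochastic gradient descent with adaptive stepsizes. *AISTATS*, 2019. arXiv:1805.08114.

A. Licudi, A. Thakur, S. Molaei, D. Belgrave and D. A. Clifton. Aggregation on learnable manifolds for asynchronous federated optimisation. *AISTATS*, PMLR 300:4942–4950, 2026. Preprint arXiv:2503.14396, to which all our comparisons refer.

J. Nguyen et al. Federated learning with buffered asynchronous aggregation. *AISTATS*, 2022. arXiv:2106.06639.

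C. Xie, S. Koyejo and I. Gupta. Asynchronous federated optimization. arXiv:1903.03934, 2019.

# Supplementary Materials

## A PROOF OF CONVERGENCE

We keep the source's numbering of the assumptions. All constants are uniform over rounds and clients. Write $\mathbb E_X:=\mathbb E[\,\cdot\mid X]$, let $F(\phi):=\mathcal L(\iota_\phi(\omega))$ be the loss at the endpoint, and let $J$ be the cost $J_i$ with $\mathcal L$ in place of $\mathcal L_i$.

**Assumption 1 (Smooth Loss).** $\mathcal L$ is $L_\Theta$-smooth.

**Assumption 2 (Bounded Gradients).** $\|\operatorname{grad}\mathcal L\|\le G$ and $\|g_k\|\le G$.

**Assumption 3 (Unbiased Clients).** We have

$$\mathbb E[g_k\mid X,i,g_0,\dots,g_{k-1}]=\operatorname{grad}J_i(\phi_k),\qquad \mathbb E_X\operatorname{grad}\mathcal L_i(X)=\operatorname{grad}\mathcal L(X).$$

If each $g_k$ is instead taken to be unbiased for the global cost $J$, omit the index $i$ throughout.

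**Assumption 4 (Bounded Variance; optional).** $\mathbb E_X\|g_k-\operatorname{grad}J(\phi_k)\|^2\le\sigma_1^2+\sigma_2^2\,\mathbb E_X\|\operatorname{grad}J(\phi_k)\|^2$.

**Assumption 5 (Regular Embedding).** The second fundamental form of each nonconstant $\iota_\phi$ has norm at most $C$. The curve $\gamma_\phi$ has length at most $L_\iota d(\phi_0,\phi)$. The lifted losses $F$, $J$ and $J_i$ are $L_\Phi$-smooth.

The source's proof uses this length bound, and the smoothness of the curve-averaged cost, as consequences of the regularity of $\iota$. We state both explicitly as hypotheses.

**Assumption 6 (Nondegenerate Embedding).** Let $A$ be the differential of $\phi\mapsto\iota_\phi(\omega)$ at $\phi_0$. Then $\|A^*z\|^2\ge\lambda\|z\|^2$ for all $z\in T_X\mathcal M_\Theta$, where $\lambda>0$.

**Assumption 7 (Delay Correction).** For constants $Q,\rho>0$,

$$\langle\operatorname{grad}\mathcal L(Y),\tilde u\rangle\le Q\,\langle\operatorname{grad}\mathcal L(Y),P_{X\to Y}u\rangle,\qquad\|\tilde u\|\le\rho\|u\|.$$

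**Assumption 8 (Bounded Staleness).** The expectation of $d(X,Y)$ is at most $S$ times the expected maximum length of the tangents $u$ received in rounds $t,\dots,\tau-1$.

**Proof of Theorem 1.**

*Step 1: Taylor's formula.* An embedded geodesic $\gamma$ has constant speed, and its acceleration is the second fundamental form $\mathrm{II}(\gamma',\gamma')$. Thus

$$(\mathcal L\circ\gamma)''=\operatorname{Hess}\mathcal L(\gamma',\gamma')+\langle\operatorname{grad}\mathcal L,\mathrm{II}(\gamma',\gamma')\rangle .$$

By Assumptions 1, 2 and 5, this is at most $\Lambda\|\gamma'(0)\|^2$ in absolute value. Hence

$$\big|\mathcal L(\gamma(s))-\mathcal L(\gamma(0))-s\langle\operatorname{grad}\mathcal L(\gamma(0)),\gamma'(0)\rangle\big|\le\tfrac12\Lambda s^2\|\gamma'(0)\|^2.\tag{5}$$

*Step 2: the gradient at the starting point.* As $\phi\to\phi_0$, the same second-derivative formula gives $(\mathcal L_i\circ\gamma_\phi)''=\mathcal O(d(\phi_0,\phi)^2)$. The proximal term is of that order too. By the trapezoid rule,

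$$J_i(\phi)=\tfrac12\mathcal L_i(X)+\tfrac12\mathcal L_i(\iota_\phi(\omega))+\mathcal O(d(\phi_0,\phi)^2).$$

Therefore $\operatorname{grad}J_i(\phi_0)=\frac12A^*\operatorname{grad}\mathcal L_i(X)$. Put $a:=\operatorname{grad}F(\phi_0)=A^*\operatorname{grad}\mathcal L(X)$. Assumption 3 gives $\mathbb E_Xg_0=\mathbb E_X\operatorname{grad}J_i(\phi_0)=a/2$, and in particular $\|a\|\le2v$.

*Step 3: freezing the gradient.* The client follows a broken geodesic of length $\ell=\eta_l\sum_k\|g_k\|$. Hence

$$\|u\|\le L_\iota\ell\le r:=L_\iota Gh,\qquad\mathbb E_X\ell^2\le h^2v^2 .$$

Identify the tangent spaces along this path with the one at $\phi_0$ by parallel transport. The identification at $\phi_k$ is determined before $g_k$ is drawn, so it preserves the unbiasedness in Assumption 3. Smoothness of $J_i$ gives

$$\|\mathbb E_Xg_k-a/2\|\le\mathbb E_X\|\operatorname{grad}J_i(\phi_k)-\operatorname{grad}J_i(\phi_0)\|\le L_\Phi k\eta_lv .$$

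After arc length $s$, the gradient of $F$ is within $L_\Phi s$ of $a$. Integrating along the path and taking expectations,

$$\mathbb E_X[F(\phi_K)-F(\phi_0)]\le-\eta_l\sum_{k<K}\langle a,\mathbb E_Xg_k\rangle+\tfrac12L_\Phi\mathbb E_X\ell^2\le-\tfrac h2\|a\|^2+\tfrac32L_\Phi h^2v^2,$$

where we used $\|a\|\le2v$ and $\sum_{k<K}k\le K^2/2$. Now $F(\phi_K)-F(\phi_0)$ is the change in $\mathcal L$ along $\gamma_{\phi_K}$. So (5) at $s=1$ and Assumption 6 yield

$$\mathbb E_X\langle\operatorname{grad}\mathcal L(X),u\rangle\le-\tfrac{\lambda h}2\|\operatorname{grad}\mathcal L(X)\|^2+\tfrac12(3L_\Phi+\Lambda L_\iota^2)h^2v^2.\tag{6}$$

*Step 4: the server.* Apply (5) to $\tilde\gamma$ at $s=\eta_g\Sigma$, and then use Assumptions 7 and 1:

$$\frac{\mathcal L(\Theta^{\tau+1})-\mathcal L(\Theta^\tau)}{Q\eta_g}\le\Sigma\langle\operatorname{grad}\mathcal L(X),u\rangle+BL_\Theta r\,d(X,Y)+\frac{\Lambda\eta_gB^2\rho^2}{2Q}\|u\|^2 .$$

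We take expectations. For the first term, use (6) together with

$$\mathbb E_X[\Sigma u]=\mathbb E_X\Sigma\cdot\mathbb E_Xu+\operatorname{Cov}(\Sigma,u\mid X),\qquad\beta\le\mathbb E_X\Sigma\le B.$$

Assumptions 1 and 2 give $\|\operatorname{grad}\mathcal L(X)\|^2\ge\|\operatorname{grad}\mathcal L(Y)\|^2-2GL_\Theta d(X,Y)$. Assumption 8 gives $\mathbb E\,d(X,Y)\le Sr$, and Step 3 gives $\mathbb E\|u\|^2\le L_\iota^2h^2\,\mathbb Ev^2$. Altogether,

$$\frac{\mathbb E[\mathcal L(\Theta^{\tau+1})-\mathcal L(\Theta^\tau)]}{Q\eta_g}\le-\frac{\beta\lambda h}2\,\mathbb E\|\operatorname{grad}\mathcal L(\Theta^\tau)\|^2+\frac B2D_1h^2\,\mathbb Ev^2+BL_\Theta(r+\lambda hG)Sr+Gh\varepsilon .$$

The third term on the right equals $\frac B2D_2G^2h^2$. Summing over $\tau<T$ and dividing by $\beta\lambda hT/2$ proves (3). Substituting $h=cK/\sqrt T$, $\varepsilon=0$ and $V\le G^2$ gives (4). ∎

**Remark (Separating noise from staleness).** Suppose that Assumption 4 also holds. The length bound in Assumption 5 gives $\|A\|\le L_\iota$. Step 2 applied to $J$, followed by smoothness, then gives

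$$\|\operatorname{grad}J(\phi_k)\|\le\tfrac12L_\iota\|\operatorname{grad}\mathcal L(X)\|+L_\Phi Gh.$$

Consequently,

$$v^2\le2\sigma_1^2+(1+\sigma_2^2)\big(L_\iota^2\|\operatorname{grad}\mathcal L(X)\|^2+4L_\Phi^2G^2h^2\big).$$

Passing from $X$ to $Y$ as in Step 4, we get $V\le2\sigma_1^2+(1+\sigma_2^2)L_\iota^2\Gamma_T+\mathcal O(h)$ as $h\to0$. Once $2BhD_1(1+\sigma_2^2)L_\iota^2\le\lambda\beta$, substitution in (3) yields

$$\Gamma_T\le\frac2{\lambda\beta}\left[\frac{2\Delta_T}{Q\eta_ghT}+Bh\,(2D_1\sigma_1^2+D_2G^2)+2G\varepsilon\right]+\mathcal O(h^2).$$

The terms $D_1\sigma_1^2$ and $D_2G^2$ are the counterparts of the source's $C_3$ and $C_2$.

## B COUNTEREXAMPLE DETAILS

All examples use $\mathcal M_\Theta=\mathbb R$, $\Theta^0=0$, $K=1$, $\mu=0$ and identical client losses. The embedding is $\iota_\phi(x)=X+x\phi$, with $\omega=1$ and $\phi_0=0$. We restrict $x$ to a fixed compact interval containing $[0,1]$ and take $|\phi|<7$. This range contains every parameter used once $T$ is large.

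Each loss below has bounded first and second derivatives. Hence Assumptions 1, 5 and 6 hold, with $C=0$ and $L_\iota=\lambda=1$. Given a bounded unbiased estimate $Z$ of $\mathcal L'(X)$, the client uses $g_0=Z/2$, so Assumptions 2–4 hold too. Writing $\eta:=\eta_l/2$, we have $u=-\eta Z$.

### B.1 The Staleness Weight: Part (a)

Fix $\alpha\in(0,1)$ and set

$$\eta_g=\frac15,\qquad R=\frac15+\frac{7\alpha}{3(1-\alpha)},\qquad m=\min\Big\{\frac1{40},\frac{\alpha}{10R}\Big\},\qquad\mathcal L(x)=m\sin x .$$

Take $\mathcal M=[0,\max\{1,R\}]$ and $\tilde u=u$. Two clients alternate, so $X=\Theta^{\tau-1}$ in each round $\tau\ge1$. Let $Z_\tau=\mathcal L'(X)+N_\tau$, where the $N_\tau$ are independent, equal to $1$ with probability $2/3$ and to $-2$ otherwise. Then $Z_\tau$ is unbiased and $0.9\le|Z_\tau|\le2.1$.

The increments $\delta_\tau:=\Theta^{\tau+1}-\Theta^\tau$ satisfy $\delta_0=-\eta_g\eta Z_0$ and

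$$\delta_\tau=-\eta_g\eta\Big[(1-\alpha)Z_\tau+\frac{\alpha\eta}{|\delta_{\tau-1}|}Z_\tau|Z_\tau|\Big],\qquad\tau\ge1.$$

Thus $|\delta_\tau|\ge0.9(1-\alpha)\eta_g\eta$ for all $\tau$. Substituting this lower bound into (2) gives $\eta_g\Sigma\le R$, and so $|\delta_\tau|\le2.1R\eta$. Assumption 8 holds with $S=1+3R$, as does the source's lower bound $\Sigma\ge1+\alpha(S^{-1}-1)$. For $\alpha\le1/4$ we have $R<1$, so in that range the server never passes the endpoint $\tilde\gamma(1)$.

Condition on $N_0,\dots,N_{\tau-1}$ and write $b=\mathcal L'(X)$, so that $|b|\le m$. The conditional mean of $Z_\tau|Z_\tau|$ is

$$\tfrac23(1+b)^2-\tfrac13(2-b)^2=\tfrac13(b^2+8b-2)\le-\tfrac12 .$$

The model therefore drifts to the right wherever it is:

$$\mathbb E\delta_\tau\ge\eta_g\eta\Big(\frac{\alpha}{4.2R}-m\Big)\ge\eta_g\eta m,\qquad\tau\ge1 .$$

Let $H(x)=\frac14\sin2x$, so that $H'(x)=\cos^2x-\frac12$ and $|H''|\le1$. Taylor's formula gives

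$$-\tfrac12\le H(\Theta^T)-H(\Theta^0)\le\sum_{\tau<T}\Big[\big(\cos^2\Theta^\tau-\tfrac12\big)\delta_\tau+\tfrac12\delta_\tau^2\Big].$$

Taking expectations and using $T\eta^2=\mathcal O(1)$,

$$2.1R\eta\sum_{\tau<T}\mathbb E\cos^2\Theta^\tau\ge\tfrac12(T-1)\eta_g\eta m-\mathcal O(1).$$

Since $T\eta\to\infty$, we conclude that $\liminf_T\Gamma_T\ge\eta_gm^3/(4.2R)>0$. ∎

### B.2 The Delay Correction: Parts (b) and (c)

Take $\mathcal L(x)=\sin x$, exact gradients, no delay, $\alpha=0$ and $\eta_g=1$. Assumption 8 holds because $X=Y$.

For (b), set $\tilde u=0$ if $\mathcal L'(Y)u<0$, and $\tilde u=u$ otherwise. Then $\mathcal L'(Y)\tilde u\ge\mathcal L'(Y)u$, which is the printed assumption with $Q=1$. The model never leaves $0$.

For (c), stretch $u$ to length $2\pi$ if $\mathcal L'(Y)u<0$ and $|u|<2\pi$, and leave it unchanged otherwise. Then $\mathcal L'(Y)\tilde u\le\mathcal L'(Y)u$, and every iterate lies in $2\pi\mathbb Z$.

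In both cases, $\Gamma_T=1$ and $\Delta_T=0$. ∎

### B.3 The Equality Case: Part (d)

Take $\mathcal L(x)=x$, exact gradients, no delay, $\tilde u=u$ and $\Sigma=\eta_g=1$, so that $Q=\beta=B=1$. Divide the metric on parameter space by $\lambda$. Assumption 6 then holds with equality, $L_\iota=\sqrt\lambda$, and $u=-\lambda h/2$.

The functions $\mathcal L$, $F$ and $J$ are affine and there is no noise. Hence $L_\Theta=L_\Phi=C=\sigma_1=0$, and $C_2=C_3=D_1=D_2=\varepsilon=0$. Finally, $\Gamma_T=1$ and $\Delta_T=\lambda hT/2$, so both sides of (3) equal $1$. ∎
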